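\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pflug}{{\tt Pflug}}

\title{\bf Termination of the Pflug diagnostic for convex stochastic
gradient descent at every constant learning rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Pflug diagnostic stops constant-rate stochastic gradient descent (SGD) once the
running sum of inner products of successive gradients is negative. The termination
theorem of Chee and Toulis (2018) assumes a form of strong convexity, a bound on the
mean squared error, and a lower bound on the learning rate $\gamma$. We remove all
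three conditions. For finite data and a differentiable convex objective with a
nonempty bounded set of minimizers, the diagnostic terminates almost surely for every
$\gamma>0$, even if SGD diverges, unless the data can be interpolated. The same holds
for implicit updates and for standard streaming models. We also determine when and
where the diagnostic stops. As $\gamma\to0$, the stopping time multiplied by $\gamma^2$
has an inverse Gaussian limit, and the rescaled error has a normal limit that is
independent of the stopping time and of the starting point. Finally, we prove
termination at all small learning rates for smooth non-convex losses with bounded
iterates, allowing degenerate and non-isolated critical points.
\end{abstract}

\section{Introduction}
We study the minimization of an expected loss
\[
f(\theta)=\E\,\ell(y,x^\top\theta),\qquad \theta\in\R^p,
\]
where the observation $\xi=(x,y)$ is drawn from a population (streaming data) or
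uniformly from a set of $N$ points (finite data). Write $g(\theta,\xi)$ for the gradient
of the loss at one observation. Given iid observations $\xi_1,\xi_2,\ldots$, SGD with
constant learning rate $\gamma>0$ computes
\begin{equation}\label{eq:sgd}
\theta_n=\theta_{n-1}-\gamma g_n,\qquad g_n=g(\theta_{n-1},\xi_n).
\end{equation}
When the rate is well chosen, the iterates first travel towards a minimizer
$\theta_\star$ and then fluctuate around it. The \pflug\ diagnostic tries to recognize
the second phase from the sign of
\[
S_n=\sum_{k=2}^n g_k^\top g_{k-1}.
\]
A user of such a diagnostic seldom knows the curvature of $f$, or even whether $\gamma$
is small enough for SGD to be stable. We therefore ask whether termination can be
guaranteed without that knowledge, how long it takes, and what is returned.

\subsection{Related work and contributions}
The statistic is due to \citet{pflug83,pflug88}, who showed that its increments have
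negative stationary mean on quadratic objectives. The starting point of this paper is
Theorem~2 of \citet{chee18}. It states that $\E(S_n-S_{n-1})<0$ for large $n$, and
concludes that the diagnostic terminates almost surely. It assumes Lipschitz
gradients, a form of strong convexity, the bound
$\E\|\theta_n-\theta_\star\|^2\le\gamma M$, and a lower bound on $\gamma$, which its
authors interpret as a threshold for termination. \citet{chee20} extend the analysis to
momentum, again with strong convexity and a lower bound on $\gamma$.

The sharpest analysis that we know is that of \citet{pesme20}. For strongly convex $f$
with five derivatives, and noise with six moments, they show that the stationary mean
increment is $-\frac\gamma2\tr(H\Sigma)+O(\gamma^{3/2})$. Here $H$ is the Hessian and
$\Sigma$ the noise covariance at $\theta_\star$. This determines the sign for small
$\gamma$. They also show that the diagnostic can stop too early. For quadratic $f$ and
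additive noise satisfying a symmetry condition, if SGD starts from the stationary law
of a proportionally larger rate, then $\Pb(S_n\le0)\to1/2$ for $n=O(\gamma^{-\alpha})$,
$\alpha<2$. Other work replaces $S_n$ by a different statistic
\citep{yaida19,lang19,li24}. None of these papers proves termination at arbitrary
learning rates or identifies the law of the stopping time.

Several of our tools are borrowed. Lemma~\ref{lem:id} is an elementary identity.
Related comparisons of gradients with one-step changes in the loss appear in
\citet{tran24}, and a related telescoping identity in \citet{litman26}.
Lemma~\ref{lem:mart} adapts an idea of \citet{gundy67} and \citet{davis69}: a martingale
whose increments have comparable conditional $L^1$ and $L^2$ norms cannot diverge in
only one direction. Expanding test functions under a stationary law is the method of
\citet{yaida19} and \citet{dieuleveut20}. The normal limit of the stationary law itself
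goes back to \citet{pflug86}.

\subsubsection{Overview of results and contributions}
Section~\ref{sec:term} contains the main result, Theorem~\ref{thm:main}. For convex
objectives it gives a necessary and sufficient condition for termination, and this
condition does not involve $\gamma$. Theorem~\ref{thm:drift} shows that the expected
increment is eventually negative whenever the law of the iterates and the mean loss
converge. In Section~\ref{sec:time}, Theorem~\ref{thm:law} gives the joint limit law of
the stopping time and the stopped iterate. It settles, in the limit of small $\gamma$, the
question of \citet[Section~5]{chee18} of whether the error at activation depends on the
starting point. Section~\ref{sec:quad} specializes these results to quadratic loss.
Section~\ref{sec:ext} treats implicit updates and non-convex losses.
Two counterexamples mark the limits of the main theorem. The theorems are proved in the
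appendices.

\section{Convergence diagnostic}
Our arguments do not use the form $\ell(y,x^\top\theta)$ of the loss. They apply to any
measurable $g$ that satisfies the following standing assumption.

\begin{assumption}\label{as}
The function $f$ is continuously differentiable. For every $\theta$,
$\E g(\theta,\xi)=\nabla f(\theta)$ and $\E\|g(\theta,\xi)\|^2<\infty$. The law of
$g(\theta,\xi)$ is weakly continuous in $\theta$.
\end{assumption}

Let $e(\theta,\xi)=g(\theta,\xi)-\nabla f(\theta)$ be the noise, let $\Sigma(\theta)$ be
its covariance, and put $e_n=e(\theta_{n-1},\xi_n)$. We call $\theta$ an
\emph{interpolating point} if $g(\theta,\xi)=0$ almost surely. For convex losses and
finite data, this means that $\theta$ minimizes the loss of every observation.
Algorithm~\ref{alg} is the diagnostic as formulated by \citet{chee18}. We write $\tau$
for its output, with $\tau=\infty$ if it never stops.

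\begin{algorithm}[ht]
\caption{\pflug\ diagnostic. {\bf Input}: $\theta_0$, rate $\gamma>0$, burn-in $b\ge1$.}
\label{alg}
\begin{algorithmic}[1]
\STATE $S_1\gets0$; compute $g_1$ and $\theta_1$ by Equation~\eqref{eq:sgd}
\FOR{$n=2,3,\ldots$}
\STATE Compute $g_n$ and $\theta_n$ by Equation~\eqref{eq:sgd}
\STATE $S_n\gets S_{n-1}+g_n^\top g_{n-1}$
\STATE {\bf if} $n>b$ and $S_n<0$ {\bf then return} $n$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The conditional drift of $S_n$ can have either sign. We therefore add the current loss
to the statistic, and define
\[
Y_n=\gamma S_n+f(\theta_{n-1}),\qquad
D_n=f(\theta_{n-1})-f(\theta_n)-\nabla f(\theta_n)^\top(\theta_{n-1}-\theta_n).
\]

\begin{lemma}\label{lem:id}
We have $Y_1=f(\theta_0)$ and $Y_{n+1}-Y_n=-D_n+\gamma g_n^\top e_{n+1}$ for $n\ge1$.
\end{lemma}

This follows by substituting $g_{n+1}=\nabla f(\theta_n)+e_{n+1}$ and
$\gamma g_n=\theta_{n-1}-\theta_n$. The last term has conditional mean zero. If $f$ is
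convex then $D_n\ge0$, whatever the value of $\gamma$.

\subsection{Termination at every learning rate}\label{sec:term}

\begin{theorem}\label{thm:main}
Let $f$ be convex, with a nonempty bounded set of minimizers. Suppose that at least one
of the following holds for some $\kappa<\infty$:
\begin{enumerate}
\item[(a)] $\E(v^\top e(\theta,\xi))^2\le\kappa\,(\E|v^\top e(\theta,\xi)|)^2$ for all
$\theta,v$. This always holds for finite data.
\item[(b)] $f$ is strongly convex and $\E\|e(\theta,\xi)\|^2\le\kappa(1+\|\theta\|^2)$
for all $\theta$.
\item[(c)] $\E\|g(\theta,\xi)\|^2\le\kappa$ for all $\theta$.
\end{enumerate}
Fix any $\gamma>0$. If there is no interpolating point, then for every $\theta_0$,
\[
\liminf_{n\to\infty}S_n=-\infty\quad\text{almost surely}.
\]
Moreover, Algorithm~\ref{alg} terminates almost surely for all $\theta_0$ and $b$ if and
only if there is no interpolating point.
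\end{theorem}

{\em Remarks.} Finite data satisfy (a) with $\kappa=N$, because
$\sum_iw_i^2\le(\sum_i|w_i|)^2$. In that case the gradients may grow arbitrarily fast,
and the individual losses need not be convex. The other two conditions are for streaming
data. Condition (b) covers smooth losses with a strongly convex mean, as in
\citet{pesme20}. Condition (c) covers Lipschitz losses, such as the logistic and Huber
losses, when $\E\|x\|^2<\infty$.

In particular, noise at the minimizers rules out any threshold on $\gamma$, lower or
upper. For large $\gamma$ the iterates may have no stationary law, so the proof cannot
rest on an ergodic theorem. Negative drift of $Y_n$ is not enough either, since it may be
caused by rare jumps that never occur; see Section~\ref{sec:noise}. The main step is to
show that a small power of $Y_n$, suitably shifted, is a supermartingale even after it is
cut off at zero.

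The statement about expected increments also extends.

\begin{theorem}\label{thm:drift}
Let $f$ be convex, with a nonempty bounded set of minimizers and no interpolating point,
and let $\gamma>0$. Suppose that every $S_n$ is integrable, that $\theta_n$ converges in
law to $\pi$, and that $\E f(\theta_n)$ has a finite limit. Then
\[
\limsup_{n\to\infty}\E(S_n-S_{n-1})\le-\E_\pi(D_1)/\gamma<0,
\]
where $\E_\pi$ refers to $\theta_0\sim\pi$.
\end{theorem}

{\em Remarks.} For convex $L$-smooth losses with strongly convex $f$, the iterates
converge in the Wasserstein distance of order two for every $\gamma<2/L$
\citep[Proposition~2]{dieuleveut20}. The integrability and convergence hypotheses then
hold. So the negative sign that \citet{pesme20} obtain for small $\gamma$ holds on this
whole range, without higher derivatives or moments.

\subsection{Time and place of activation}\label{sec:time}
The next result describes the output of the diagnostic. It does not require convexity.

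\begin{theorem}\label{thm:law}
Let $f$ be twice continuously differentiable. Suppose that the solution of
$\dot\vartheta=-\nabla f(\vartheta)$, $\vartheta(0)=\theta_0$, converges to a point
$\theta_\star\ne\theta_0$ at which $H=\nabla^2f(\theta_\star)$ is positive definite and
$\Sigma=\Sigma(\theta_\star)\ne0$. Suppose that, for some $q>2$,
$\E\|g(\theta,\xi)\|^q$ is bounded on compact sets. Define
\[
\Delta=f(\theta_0)-f(\theta_\star),\qquad \nu=\tfrac12\tr(H\Sigma),\qquad
s^2=\tr(\Sigma^2).
\]
If $\gamma\to0$, $b\to\infty$ and $\gamma^2b\to0$, then $\Pb(\tau<\infty)\to1$ and
\[
\Big(\gamma^2\tau,\ \frac{\theta_\tau-\theta_\star}{\sqrt\gamma}\Big)
\ \Rightarrow\ (T,G).
\]
Here $T$ and $G$ are independent, $G\sim\mathcal N_p(0,V)$ with $HV+VH=\Sigma$, and $T$
has the inverse Gaussian density
\[
\frac{\Delta}{s\sqrt{2\pi t^3}}\exp\Big(-\frac{(\Delta-\nu t)^2}{2s^2t}\Big),
\qquad t>0.
\]
\end{theorem}

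{\em Remarks.} The variable $T$ is the time at which $\Delta-\nu t+sB_t$ reaches zero,
for a standard Brownian motion $B$. Its mean is $\Delta/\nu$ and its variance is
$\Delta s^2/\nu^3$. The statistic gains about $\Delta/\gamma$ during the descent, and
then loses about $\gamma\nu$ per step. From a fixed starting point the diagnostic
therefore needs order $\gamma^{-2}$ steps. This is consistent with the early stopping
found by \citet{pesme20}, whose initial excess loss vanishes with $\gamma$.

The law of $G$ is the usual stationary limit. The content of the second coordinate is
that stopping at $\tau$, which depends on the same noise as the iterates, does not bias
this law. If $\theta_0$ is random, independent of the data, and satisfies the hypotheses
almost surely with a common $\theta_\star$, then dominated convergence shows that the
rescaled error is asymptotically independent of $(\theta_0,\gamma^2\tau)$.

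\section{Quadratic loss model}\label{sec:quad}
Let $\ell(y,x^\top\theta)=\frac12(y-x^\top\theta)^2$, with $x\sim\mathcal N_p(0,I)$ and
$y\mid x\sim\mathcal N(x^\top\theta_\star,\sigma^2)$, $\sigma>0$. This is the model
simulated by \citet{chee18}. The error $E_n=\|\theta_n-\theta_\star\|^2$ satisfies
\[
\E(E_n)=\big(1-2\gamma+(p+2)\gamma^2\big)\E(E_{n-1})+\gamma^2p\sigma^2.
\]
Its mean grows exponentially when $\gamma>2/(p+2)$. Condition (b) holds, so the
diagnostic still terminates at those rates. Activation alone is therefore not evidence
that SGD is stable.

For small rates we apply Theorem~\ref{thm:law} with $H=I$, $\Sigma=\sigma^2I$ and
$\Delta=E_0/2>0$:
\[
\E(T)=\frac{E_0}{p\sigma^2},\qquad
\operatorname{Var}(T)=\frac{4E_0}{p^2\sigma^2},\qquad
\frac{E_\tau}{\gamma}\Rightarrow\frac{\sigma^2}{2}\chi^2_p.
\]
The initial error affects the waiting time but not the limit law of the final error.
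The recursion shows that $\E(E_n)=O(\gamma)$ after only $O(\gamma^{-1}\log(1/\gamma))$
steps, so here the diagnostic is conservative.

\subsection{Sharpness of the noise condition}\label{sec:noise}
The exponent $2$ in condition (b) cannot be increased. Fix $\gamma,\delta>0$, and let
$f(\theta)=\theta^2/2$ on $\R$. For $\theta\ge2$ let
\[
e(\theta,\xi)=(1+1/\gamma)\,\theta\times
\begin{cases}
-1&\text{with probability }1-\theta^{-\delta},\\
\theta^\delta-1&\text{with probability }\theta^{-\delta},
\end{cases}
\]
and for $\theta<2$ let $e(\theta,\xi)=e(2,\xi)$. The noise is centered, with positive
variance at most $\kappa(1+|\theta|^{2+\delta})$ for some $\kappa$. The first outcome
doubles the iterate. From $\theta_0=2$, it occurs at every step with probability
$\prod_{n\ge1}(1-2^{-n\delta})>0$. On that event all gradients have the same sign, and
$\tau=\infty$.

\section{Extensions and applications}\label{sec:ext}

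\subsection{Implicit update}
\citet{chee18} recommend running the diagnostic with implicit updates. For finite data
with losses $f_1,\ldots,f_N$ and iid uniform indices $i_n$, these updates are
\[
\theta_n=\arg\min_u\Big\{f_{i_n}(u)+\frac{\|u-\theta_{n-1}\|^2}{2\gamma}\Big\},
\]
and $S_n$ is computed from $g_n=(\theta_{n-1}-\theta_n)/\gamma$.

\begin{theorem}\label{thm:implicit}
Let $f_1,\ldots,f_N:\R^p\to\R$ be convex functions with no common minimizer, whose
average has a nonempty bounded set of minimizers. For every $\gamma>0$ and $\theta_0$,
the implicit procedure satisfies $\liminf_nS_n=-\infty$ almost surely.
\end{theorem}

{\em Remarks.} Differentiability is not needed, so hinge and quantile losses are
included. The proof uses the known fact that the implicit procedure is ordinary SGD on
Moreau envelopes; see, e.g., \citet{patrascu18}.

\subsection{Non-convex loss}
Theorem~\ref{thm:main} is false without convexity. Let $\Phi$ be the cycle
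$0\to2\to4\to6\to5\to3\to1\to0$. Choose a smooth $f$ on $\R$ with
$f'(\theta)=\theta-\Phi(j)$ for $|\theta-j|\le1/4$, $j=0,\ldots,6$, and with
$f'(\theta)=\theta$ for $|\theta|\ge10$. Take $\gamma=1$, $\theta_0=0$, and noise
$\pm0.01$ with equal probabilities. The iterates follow the cycle to within $0.01$. The
increments of $S_n$ are within $0.1$ of the periodic sequence $4,4,-2,2,4,2,-2$, so
$S_n>0$ for all $n\ge2$. Dividing $f$ and the noise by $\gamma$ gives the same example at
any prescribed rate.

For a fixed loss, however, such behavior disappears once $\gamma$ is small.

\begin{theorem}\label{thm:nonconvex}
Let $f$ be three times continuously differentiable. Suppose that $g(\cdot,\xi)$ is
continuously differentiable for every $\xi$, and that $g$ is bounded, uniformly in $\xi$,
on compact sets. Let $\cK$ be a compact set with no interpolating point. There are
$c,\gamma_0>0$ such that the following hold for $0<\gamma\le\gamma_0$.
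\begin{enumerate}
\item[(i)] Every invariant law $\pi$ of SGD with $\pi(\cK)=1$ satisfies
\[
\E_\pi(g_1^\top g_2)=-(1+o(1))\,\E_\pi\|\nabla f(\theta_0)\|^2\le-c\gamma^2,
\]
where $o(1)\to0$ as $\gamma\to0$, uniformly in $\pi$.
\item[(ii)] For every $\theta_0$, almost surely on the event that $\theta_n\in\cK$ for
all large $n$, we have $\limsup_nS_n/n\le-c\gamma^2$, and hence $\tau<\infty$.
\end{enumerate}
\end{theorem}

{\em Remarks.} Critical points may be degenerate or non-isolated, the noise covariance
may be singular, and there may be many invariant laws. The iterates are confined if
$\theta^\top g(\theta,\xi)\ge1$ for all $\xi$ and all large $\|\theta\|$, as happens for
uniformly Lipschitz losses with a ridge penalty. Indeed, expanding
$\|\theta-\gamma g\|^2$ shows that a sufficiently large ball is then never left when
$\gamma$ is small.

\section{Conclusion}
For convex problems under the noise conditions of Theorem~\ref{thm:main}, interpolation
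is the only obstacle to termination of the \pflug\ diagnostic. The learning rate
instead governs the cost and the meaning of termination. From a fixed starting point
and at a small rate, the diagnostic returns an asymptotically stationary iterate, but
takes order $\gamma^{-2}$ steps to do so. We have not obtained a rate of convergence in
Theorem~\ref{thm:law} or an explicit $\gamma_0$ in Theorem~\ref{thm:nonconvex}. Both
would be useful for analyzing procedures that reduce the rate at each activation.

\begin{thebibliography}{99}
\bibitem[Chee and Li(2020)]{chee20}
Chee, J. and P. Li (2020). Understanding and detecting convergence for stochastic
gradient descent with momentum. arXiv:2008.12224.
\bibitem[Chee and Toulis(2018)]{chee18}
Chee, J. and P. Toulis (2018). Convergence diagnostics for stochastic gradient descent
with constant learning rate. {\em AISTATS}. arXiv:1710.06382.
\bibitem[Davis(1969)]{davis69}
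Davis, B. (1969). Divergence properties of some martingale transforms.
{\em Ann. Math. Statist.} 40, 1852--1854.
\bibitem[Dieuleveut et~al.(2020)]{dieuleveut20}
Dieuleveut, A., A. Durmus, and F. Bach (2020). Bridging the gap between constant step
size stochastic gradient descent and Markov chains. {\em Ann. Statist.} 48, 1348--1382.
\bibitem[Gundy(1967)]{gundy67}
Gundy, R. F. (1967). The martingale version of a theorem of Marcinkiewicz and Zygmund.
{\em Ann. Math. Statist.} 38, 725--734.
\bibitem[Jacod and Shiryaev(2003)]{jacod03}
Jacod, J. and A. N. Shiryaev (2003). {\em Limit Theorems for Stochastic Processes},
2nd ed. Springer.
\bibitem[Lang et~al.(2019)]{lang19}
Lang, H., P. Zhang, and L. Xiao (2019). Using statistics to automate stochastic
optimization. arXiv:1909.09785.
\bibitem[Li and Xie(2024)]{li24}
Li, X. and Q. Xie (2024). Coupling-based convergence diagnostic and stepsize scheme for
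stochastic gradient descent. arXiv:2412.11341.
\bibitem[Litman(2026)]{litman26}
Litman, E. (2026). The origin of edge of stability. arXiv:2604.20446.
\bibitem[Patrascu and Necoara(2018)]{patrascu18}
Patrascu, A. and I. Necoara (2018). Nonasymptotic convergence of stochastic proximal
point methods for constrained convex optimization. {\em J. Mach. Learn. Res.} 18.
\bibitem[Pesme et~al.(2020)]{pesme20}
Pesme, S., A. Dieuleveut, and N. Flammarion (2020). On convergence-diagnostic based
step sizes for stochastic gradient descent. {\em ICML}. arXiv:2007.00534.
\bibitem[Pflug(1983)]{pflug83}
Pflug, G. C. (1983). On the determination of the step size in stochastic quasigradient
methods. IIASA Collaborative Paper.
\bibitem[Pflug(1986)]{pflug86}
Pflug, G. C. (1986). Stochastic minimization with constant step-size: asymptotic laws.
{\em SIAM J. Control Optim.} 24, 655--666.
\bibitem[Pflug(1988)]{pflug88}
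Pflug, G. C. (1988). Adaptive stepsize control in stochastic approximation algorithms.
{\em IFAC Proceedings Volumes} 21.
\bibitem[Tran et~al.(2024)]{tran24}
Tran, H., Q. Zhang, and A. Cutkosky (2024). Reevaluating theoretical analysis methods
for optimization in deep learning. arXiv:2407.01825.
\bibitem[Yaida(2019)]{yaida19}
Yaida, S. (2019). Fluctuation-dissipation relations for stochastic gradient descent.
{\em ICLR}.
\end{thebibliography}

\appendix
\section{Proofs of the termination theorems}
We write $\E_n$ and $\Pb_n$ for conditioning on $\xi_1,\ldots,\xi_n$. They are defined
through the transition kernel, so unconditional integrability is not required. Positive
constants $c,C$ may change from line to line. By Assumption~\ref{as}, SGD is a Feller
chain, so the law of $(\theta_0,\ldots,\theta_m)$ is weakly continuous in $\theta_0$.
By the \emph{strong law} we mean that averages of martingale differences bounded in
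$L^2$ tend to zero almost surely.

In the convex case we translate so that $0$ is a minimizer and $f(0)=0$. Convexity and
boundedness of the set of minimizers then give
\begin{equation}\label{eq:coercive}
\theta^\top\nabla f(\theta)\ge f(\theta)\ge c\|\theta\|
\quad\text{for all large }\|\theta\|.
\end{equation}
To prove Theorem~\ref{thm:main} we need two lemmas.

\begin{lemma}\label{lem:curv}
Let $f$ be convex, with a nonempty bounded set of minimizers and no interpolating point.
From every starting point, $\sum_kD_k>0$ with positive probability. Moreover, for each
compact $\cK$ there is $c>0$ such that, almost surely,
\[
\liminf_n\frac1n\sum_{k\le n}D_k\ \ge\ c\,\liminf_n\frac1n\#\{k<n:\theta_k\in\cK\}.
\]
\end{lemma}

\begin{proof}
Suppose that, from some $\theta_0$, all $D_k$ vanish almost surely. Then $\theta_{k-1}$
minimizes the nonnegative function
$u\mapsto f(u)-f(\theta_k)-\nabla f(\theta_k)^\top(u-\theta_k)$, and so
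$\nabla f(\theta_{k-1})=\nabla f(\theta_k)$. Thus all these gradients equal
$v=\nabla f(\theta_0)$, and $f(\theta_k)=f(\theta_{k-1})-\gamma v^\top g_k$. It follows
that $0\le\E f(\theta_n)=f(\theta_0)-n\gamma\|v\|^2$ for all $n$, so $v=0$.

Hence $\theta_n$ is a martingale in the compact set of minimizers. It converges, so
$\E\min(1,\|g_n\|)\to0$. But $\E\min(1,\|g(\theta,\xi)\|)$ is continuous and positive,
and therefore bounded away from zero on that set. This contradiction proves the first
claim.

Let $u_m(\theta)$ be the mean of $\min(1,D_1+\cdots+D_m)$ when $\theta_0=\theta$. The
sets $\{u_m>0\}$ are open, increase with $m$, and cover $\R^p$. So $u_m\ge c$ on $\cK$
for some $m$. Put $U_k=\min(1,D_{k+1}+\cdots+D_{k+m})$. The strong law, applied to each
residue class modulo $m$, gives $n^{-1}\sum_{k<n}(U_k-u_m(\theta_k))\to0$. The second
claim follows from $\sum_{k<n}U_k\le m\sum_{k\le n+m}D_k$.
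\end{proof}

\begin{lemma}\label{lem:mart}
Let $Z_n$ be an adapted process whose increments $\delta_n=Z_{n+1}-Z_n$ satisfy
$\E_n\delta_n^2<\infty$ and $\E_n\delta_n=-D_n\le0$. Let $C_0\ge1$. Almost surely on the
event that
\begin{equation}\label{eq:regular}
Z_n\ge1\quad\text{and}\quad
\E_n\delta_n^2\le C_0\big[(\E_n|\delta_n|)^2+D_nZ_n\big]
\end{equation}
for all $n$, we have $\sup_nZ_n<\infty$ and $\sum_nD_n<\infty$.
\end{lemma}

\begin{proof}
Let $\alpha=1/(256C_0)$. For every real $w$,
\begin{equation}\label{eq:power}
(1+w)_+^\alpha\le1+\alpha w-\frac{\alpha}{16}\min(w^2,1)+\alpha^2w^2.
\end{equation}
For $-1<w\le1$ this holds because the second derivative of $(1+w)^\alpha$ is at most
$-\alpha/8$ there. For $w>1$ it follows because $(1+w)^\alpha-\alpha w$ is decreasing.
For $w\le-1$ it follows from $1+\alpha w+\alpha^2w^2\ge3/4$.

Put $p_n=\Pb_n(Z_{n+1}\le0)$. Call $n$ regular if \eqref{eq:regular} holds at $n$ and
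$p_n\le1/(16C_0)$. At a regular $n$ set $w=\delta_n/Z_n$, $a=D_n/Z_n$ and
$v=\E_n\min(w^2,1)$. Since $\E_nw\le0$, splitting at $w=-1$ gives
\[
\E_n|w|\le2\E_n(-w)_+\le2\sqrt v+2\sqrt{p_n\E_nw^2}.
\]
By \eqref{eq:regular}, $\E_nw^2\le C_0(8v+8p_n\E_nw^2+a)$, and hence
$\E_nw^2\le16C_0(v+a)$. Substituting in \eqref{eq:power} yields
$\E_n(1+w)_+^\alpha\le1-\alpha a/2$, that is,
\[
\E_n(Z_{n+1})_+^\alpha\le Z_n^\alpha-\tfrac\alpha2Z_n^{\alpha-1}D_n.
\]

Let $\rho_j$ be the first index $n\ge j$ that is not regular. Conditionally on the past
at time $j$, the process
\[
(Z_{n\wedge\rho_j})_+^\alpha+\frac\alpha2\sum_{j\le k<n\wedge\rho_j}Z_k^{\alpha-1}D_k,
\qquad n\ge j,
\]
is a nonnegative supermartingale, and so it is almost surely bounded. On
$\{\rho_j=\infty\}$ this gives first $\sup_nZ_n<\infty$ and then $\sum_nD_n<\infty$.
Finally, on the event in the lemma $Z_{n+1}\le0$ never occurs. L\'evy's conditional
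Borel--Cantelli lemma gives $\sum_np_n<\infty$ there, so $\rho_j=\infty$ for some $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If SGD starts at an interpolating point, then $S_n=0$ for all $n$ and $\tau=\infty$. It
remains to prove that $\liminf S_n=-\infty$ when there is no such point.

\emph{Cases (a) and (b).} Fix an integer $R$, and consider the event that
$\gamma S_n\ge1-R$ for all $n$. On this event $Z_n=Y_n+R\ge1+f(\theta_{n-1})$. We verify
\eqref{eq:regular}. By Lemma~\ref{lem:id}, $\delta_n=d_n-D_n$ with
$d_n=\gamma g_n^\top e_{n+1}$. Thus
\[
\E_n\delta_n^2=\E_nd_n^2+D_n^2,\qquad D_n\le\E_n|\delta_n|,\qquad
\E_n|d_n|\le2\E_n|\delta_n|.
\]
Under (a), these give $\E_n\delta_n^2\le(4\kappa+1)(\E_n|\delta_n|)^2$. Under (b), strong
convexity gives $\gamma^2\|g_n\|^2\le CD_n$ and $1+\|\theta_{n-1}\|^2\le CZ_n$. Therefore
\[
\E_nd_n^2\le C\gamma^2\|g_n\|^2(1+\|\theta_n\|^2)\le CD_n(Z_n+D_n).
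\]
In both cases \eqref{eq:regular} holds with a deterministic $C_0$. By
Lemma~\ref{lem:mart}, $f(\theta_n)$ is bounded and $\sum_nD_n<\infty$ almost surely on
the event. By \eqref{eq:coercive} the iterates then stay in a ball of integer radius, so
Lemma~\ref{lem:curv} gives $\sum_nD_n=\infty$. The event is therefore null for every $R$,
as required.

\emph{Case (c).} Let $\Lambda(\theta)=(1+\|\theta\|^2)^{1/2}$. By concavity of the square
root and \eqref{eq:coercive}, there is a closed ball $\cK$ such that
\[
\E_n\Lambda(\theta_{n+1})-\Lambda(\theta_n)
\le\frac{-2\gamma\theta_n^\top\nabla f(\theta_n)+\gamma^2\kappa}{2\Lambda(\theta_n)}
\le-c+C\,\mathbf 1\{\theta_n\in\cK\}.
\]
The function $\Lambda$ is nonnegative and Lipschitz, so its increments are bounded in
$L^2$. Summing and using the strong law shows that the lower frequency of visits to $\cK$
is at least $c/C$. Lemma~\ref{lem:curv} gives $\liminf n^{-1}\sum_{k\le n}D_k>0$. Also
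$\E(g_n^\top e_{n+1})^2\le\kappa^2$. Lemma~\ref{lem:id}, the strong law and
$\gamma S_n\le Y_n$ now give $\limsup S_n/n<0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:drift}]
For large $n$, Lemma~\ref{lem:id} gives
\[
\gamma\E(S_{n+1}-S_n)=\E f(\theta_{n-1})-\E f(\theta_n)-\E D_n.
\]
The first difference on the right tends to zero. By the Feller property, $\pi$ is
invariant and $(\theta_{n-1},\theta_n)$ converges in law to the stationary pair. Since
$D_n$ is a nonnegative continuous function of this pair, $\liminf\E D_n\ge\E_\pi D_1$. If
$\E_\pi D_1=0$, then by stationarity all $D_k$ vanish almost surely from $\pi$-almost
every starting point. This contradicts Lemma~\ref{lem:curv}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:implicit}]
The Moreau envelope $f_i^\gamma(\theta)=\min_u\{f_i(u)+\|u-\theta\|^2/(2\gamma)\}$ is
convex and continuously differentiable. Its gradient is $(\theta-u)/\gamma$ for the
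minimizing $u$, and vanishes exactly at the minimizers of $f_i$. So the implicit
procedure is SGD on these $N$ envelopes, and there is no interpolating point.

Let $f$ be the average of the $f_i$, and let $v$ be a coordinate vector multiplied by
$\pm c$. Since $f$ grows at least linearly, for small $c$ the function
$f(\theta)-v^\top\theta$ attains its minimum at some $u$. Hence $v=N^{-1}\sum_iv_i$ with
$v_i\in\partial f_i(u)$. From $f_i(\theta)\ge v_i^\top\theta-C$ we get
$f_i^\gamma(\theta)\ge v_i^\top\theta-C-\gamma\|v_i\|^2/2$. Averaging, and then maximizing
over the $2p$ choices of $v$, gives
$N^{-1}\sum_if_i^\gamma(\theta)\ge c\|\theta\|_\infty-C$. The average envelope thus has a
nonempty bounded set of minimizers, and Theorem~\ref{thm:main}(a) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonconvex}]
Abbreviate $g=g(\theta,\xi)$. For an invariant law $\pi$ on $\cK$, put
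$A=\int\|\nabla f\|^2d\pi$ and $I=\E_\pi(g_1^\top g_2)=\E_\pi(g_1^\top\nabla f(\theta_1))$.

\emph{Step 1: stationarity relations.} For each $C^2$ function $\psi$, Taylor expansion
of $\E_\pi\psi(\theta_1)=\E_\pi\psi(\theta_0)$ gives, uniformly in $\pi$,
\begin{equation}\label{eq:test}
\int\E(g^\top\nabla^2\psi\,g)\,d\pi=\frac2\gamma\int\nabla\psi^\top\nabla f\,d\pi+o(1).
\end{equation}
The function $\E\|g\|^2$ is continuous and positive on $\cK$. Taking $\psi=\|\theta\|^2$
and using Cauchy--Schwarz therefore gives $A\ge c\gamma^2$ for small $\gamma$. Next, the
trapezoid rule gives
\[
f(\theta_1)-f(\theta_0)=-\frac\gamma2g_1^\top\big(\nabla f(\theta_0)+\nabla f(\theta_1)\big)
+\frac{\gamma^3}{12}\nabla^3f(\theta_0)[g_1,g_1,g_1]+o(\gamma^3),
\]
uniformly in $\theta_0\in\cK$ and $\xi_1$. Let $Q(\theta)=\E\nabla^3f(\theta)[g,g,g]$,
which is continuous. Taking expectations,
\begin{equation}\label{eq:trap}
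I+A=\frac{\gamma^2}{6}\int Q\,d\pi+o(\gamma^2).
\end{equation}

We must show that $(I+A)/A\to0$ along every sequence of pairs $(\gamma,\pi)$ with
$\gamma\to0$. This is immediate from \eqref{eq:trap} if $A/\gamma^2\to\infty$. Passing to
subsequences, we may thus assume that $A\le C\gamma^2$ and $\pi\Rightarrow\pi_0$. Since
$A\ge c\gamma^2$, it suffices to prove that $Q=0$ on the support $\mathcal Z$ of $\pi_0$.
As $A\to0$, we have $\nabla f=0$ on $\mathcal Z$. Also, \eqref{eq:test} gives
\begin{equation}\label{eq:limit}
\Big|\int\E(g^\top\nabla^2\psi\,g)\,d\pi_0\Big|
\le C\Big(\int\|\nabla\psi\|^2d\pi_0\Big)^{1/2}\qquad\text{for all }\psi\in C^2.
\end{equation}

\emph{Step 2: the noise is tangent to $\mathcal Z$.} Let $\mathcal V_\theta$ be the range
of $\E(gg^\top)$, which contains $g(\theta,\xi)$ almost surely. We claim that if
$\varphi\in C^1$ vanishes on $\mathcal Z$, then
$\nabla\varphi(\theta)\perp\mathcal V_\theta$ for every $\theta\in\mathcal Z$.

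Let $\varphi_\eta$ be a mollification of $\varphi$ at scale $\eta$. Uniformly on
$\mathcal Z$ as $\eta\to0$, we have $\varphi_\eta=O(\eta)$,
$\nabla\varphi_\eta\to\nabla\varphi$ and $\nabla^2\varphi_\eta=o(1/\eta)$. The last bound
holds because $\nabla\varphi$ is continuous and the gradient of the mollifier integrates
to zero. So $\psi=\varphi_\eta^2$ satisfies $\nabla\psi\to0$ and
$\nabla^2\psi\to2\nabla\varphi\nabla\varphi^\top$ uniformly on $\mathcal Z$. By
\eqref{eq:limit}, $\int\E(\nabla\varphi^\top g)^2d\pi_0=0$. The integrand is continuous,
so it vanishes on $\mathcal Z$, which proves the claim.

\emph{Step 3: the cubic term vanishes.} Apply the claim to each coordinate of $\nabla f$.
For each $\theta\in\mathcal Z$ this gives $\nabla^2f(\theta)g(\theta,\xi)=0$ almost
surely. By separability and continuity, for almost every $\xi$ this holds simultaneously
for all $\theta\in\mathcal Z$. Fix such a $\xi$. The $C^1$ function
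\[
\varphi(\theta)=g(\theta,\xi)^\top\nabla^2f(\theta)\,g(\theta,\xi)
\]
vanishes on $\mathcal Z$. At $\theta\in\mathcal Z$ its derivative in direction $v$ is
$\nabla^3f(\theta)[g,g,v]$, because the other terms contain the factor $\nabla^2f\,g$.
By the claim, this derivative is zero for all $v\in\mathcal V_\theta$. For each fixed
$\theta\in\mathcal Z$ and almost every $\xi$ we may take $v=g(\theta,\xi)$. Hence
$Q(\theta)=0$, and (i) follows.

\emph{Step 4: sample paths.} Let $h(\theta)=\E(g^\top\nabla f(\theta-\gamma g))$, a
continuous function. We have
\[
g_n^\top g_{n+1}-h(\theta_{n-1})
=g_n^\top e_{n+1}+\big[g_n^\top\nabla f(\theta_n)-h(\theta_{n-1})\big].
\]
After multiplication by $\mathbf 1\{\theta_{n-1}\in\cK\}$, each of the two terms is a
bounded martingale difference. Let $\pi_n$ be the empirical law of
$\theta_0,\ldots,\theta_{n-1}$. On the event in (ii), the strong law gives
$S_n/n-\int h\,d\pi_n\to0$. Apply the strong law also to
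$\varphi(\theta_{n+1})-\E_n\varphi(\theta_{n+1})$, for $\varphi$ in a countable dense
subset of $C_0(\R^p)$. With the Feller property, this shows that every limit point of
$\pi_n$ is invariant. On the event, the $\pi_n$ are carried by one compact set and their
limit points by $\cK$. By (i), each limit point $\pi$ has
$\int h\,d\pi=I\le-c\gamma^2$. This proves (ii).
\end{proof}

\section{Proof of Theorem~\ref{thm:law}}
Steps 1--4 find the law of $\tau$. Step 5 shows that the iterate is under control when
the statistic comes close to zero. Step 6 shows that the remaining time is long enough
for the iterate to forget its position. Constants do not depend on $\gamma$ or on the
level $K$ introduced in Step 5. An event is \emph{likely} if its probability tends to
one as $\gamma\to0$.

Translate so that $\theta_\star=0$ and $f(0)=0$. We have $\nabla f(0)=0$. The flow is not
constant, so $\nabla f(\vartheta(t))\ne0$ for all $t$, and $\Delta>0$. Also $\nu,s>0$.

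Let $\chi$ be smooth, compactly supported and equal to one on the ball of radius two.
For small $r>0$, the function
\[
\tfrac12\theta^\top H\theta+\chi(\theta/r)\big(f(\theta)-\tfrac12\theta^\top H\theta\big)
\]
has Hessian between $\mu I$ and $LI$ everywhere, for some $0<\mu\le L$. Fix such an $r$
with $f\le\Delta/2$ on the ball $\|\theta\|\le r$. The \emph{local model} has this
objective, with noise $e(\theta,\xi)$ on the ball and $e(0,\xi)$ outside it. It agrees
with the original model on the ball. Its noise has uniformly bounded $q$th moments. Its
noise covariance is continuous at $0$, by Assumption~\ref{as} and uniform integrability.
We use the same notation for both models.

\paragraph{Step 1: bounds in the local model.}
Take $\gamma\le\min(1,1/L)$, and put
\[
X_n=\theta_n/\sqrt\gamma,\qquad m=\lceil1/\gamma\rceil,\qquad
R_n=\sqrt\gamma\max_{j\le m}\|e_{n+1}+\cdots+e_{n+j}\|.
\]
Burkholder's inequality gives $\E_nR_n^q\le C$. The map
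$x\mapsto x-\sqrt\gamma\nabla f(\sqrt\gamma x)$ fixes $0$ and contracts by the factor
$1-\gamma\mu$. So $X'_j=X_{n+j}+\sqrt\gamma(e_{n+1}+\cdots+e_{n+j})$ satisfies
$\|X'_j\|\le(1-\gamma\mu)\|X'_{j-1}\|+\gamma LR_n$. It follows that
\begin{equation}\label{eq:path}
\|X_{n+j}\|\le(1-\gamma\mu)^j\|X_n\|+CR_n,\qquad 0\le j\le m.
\end{equation}
Iterate over blocks of length $m$, using $(1-\gamma\mu)^m\le e^{-\mu}$. For all $j\ge0$
and each fixed $t$, this gives
\begin{align}
(\E_n\|X_{n+j}\|^q)^{1/q}&\le(1-\gamma\mu)^j\|X_n\|+C,\label{eq:mom}\\
\max_{j\le t/\gamma^2}\|\theta_{n+j}\|&\le\|\theta_n\|+O_P(\gamma^{1/2-1/q}).
\label{eq:max}
\end{align}
For \eqref{eq:max} we used that the maximum of the $O(1/\gamma)$ variables $R_{n+km}$
involved is $O_P(\gamma^{-1/q})$.

\paragraph{Step 2: an invariance principle in the local model.}
Fix $\beta\in(1/q,1/2)$. Call the state $(\theta_n,g_n)$ \emph{moderate} if
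$\|X_n\|+\|g_n\|\le\gamma^{-\beta}$. For each $\gamma$, choose any moderate state at time
$n$ and any $h\ge1/\gamma$. We claim that, with sums over
$n\le k<n+\lfloor ht\rfloor$,
\begin{equation}\label{eq:fclt}
\Big(\frac{\sum g_k^\top e_{k+1}}{\sqrt h},\ \frac{\sum e_{k+1}}{\sqrt h},\
\frac{\sum D_k}{h\gamma^2}\Big)\Rightarrow(sB_t,\ \Sigma^{1/2}W_t,\ \nu t)
\end{equation}
as processes on compact time intervals. Here $B$ and $W$ are independent standard
Brownian motions. As the moderate states are arbitrary, the convergence is uniform over
them.

The terms with $k=n$ are negligible, since $\|g_n\|^2/h\le\gamma^{1-2\beta}\to0$. By
\eqref{eq:mom}, uniformly over $k>n$, the vectors $\theta_{k-1}$, $\theta_k$ and $g_k-e_k$
tend to zero in $L^q$, and $g_k$ is bounded in $L^q$. The functions $\Sigma(\cdot)$ and
$\nabla^2f$ are bounded, and continuous at $0$. By H\"older's inequality, the following
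therefore tend to zero in $L^1$, uniformly over $k>n$:
\[
g_k^\top\Sigma(\theta_k)g_k-e_k^\top\Sigma e_k,\quad
\Sigma(\theta_k)g_k-\Sigma e_k,\quad
\Sigma(\theta_k)-\Sigma,\quad
\gamma^{-2}D_k-\tfrac12e_k^\top He_k.
\]
The sequences $e_k$ and $e_ke_k^\top-\Sigma(\theta_{k-1})$ are martingale differences
bounded in $L^{q/2}$, and $q/2>1$. So their averages tend to zero in $L^1$.

It follows that the third coordinate of \eqref{eq:fclt} converges for each $t$, and
locally uniformly by monotonicity. It also follows that the predictable covariance of the
first two coordinates converges in $L^1$ to $t\operatorname{diag}(s^2,\Sigma)$. The $q$th
moments of their increments sum to $O(h^{1-q/2})+o(1)$, which gives Lindeberg's
condition. These two facts are the hypotheses of the martingale functional central limit
theorem \citep[Theorem~VIII.3.33]{jacod03}, and \eqref{eq:fclt} follows.

\paragraph{Step 3: the descent.}
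Return to the original model. Choose $t_0$ with $\|\vartheta(t_0)\|<r/2$, and put
$n_0=\lceil t_0/\gamma\rceil$ and $n_1=\lceil\gamma^{-3/2}\rceil$. In this step all sums
are stopped on leaving a fixed ball that contains the $(1+r)$-neighborhood of the flow.
On this ball $\nabla f$ is Lipschitz and $g$ has bounded second moments. Doob's and
Gronwall's inequalities give $\max_{n\le n_0}\|\theta_n-\vartheta(\gamma n)\|\to0$ in
probability.

Run the local model from $\theta_{n_0}$ with the same data. By \eqref{eq:max}, for each
fixed $t$ it is likely to remain in $\|\theta\|\le r$ until time $t/\gamma^2$, and hence to
coincide with the original chain until then. In particular, it is likely that no sum is
stopped before $n_1$. Since $|D_k|\le C\gamma^2\|g_k\|^2$, Lemma~\ref{lem:id} gives
\[
\max_{n\le n_1}|Y_n-\Delta|=O_P(\gamma^2n_1+\gamma\sqrt{n_1})=o_P(1).
\]
So it is likely that $\gamma S_n=Y_n-f(\theta_{n-1})\ge\Delta/4$ for all $n_0<n\le n_1$.

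For $k<n_0$ we use
\[
g_k^\top g_{k+1}\ge\|\nabla f(\theta_{k-1})\|^2+e_k^\top\nabla f(\theta_{k-1})
+g_k^\top e_{k+1}-C\gamma\|g_k\|^2.
\]
It is likely that the first term exceeds a positive constant for all these $k$. The next
two terms are martingale differences with bounded variances. By the H\'ajek--R\'enyi
inequality, their averages over $k\le n$ are $O_P(b^{-1/2})$, uniformly in $n\ge b$. The
averages of the last term are at most $C\gamma\sum_{k\le n_0}\|g_k\|^2/k=o_P(1)$ in
absolute value. Thus it is likely that $S_n>0$ for all $b<n\le n_0$. We conclude that
$\tau>n_1$ is likely.

From now on we use the local model after time $n_0$. This is enough, because the two
chains are likely to agree until any fixed multiple of $\gamma^{-2}$, and $T$ is finite.

\paragraph{Step 4: the stopping time.}
Condition on the past at $n_0$, on the likely event $\|\theta_{n_0}\|\le r$. By
\eqref{eq:mom},
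\begin{equation}\label{eq:late}
\sup_{n\ge n_1}\E_{n_0}\big(\|X_n\|^q+\|g_n\|^q\big)\le C.
\end{equation}
So the state at $n_1$ is likely to be moderate. Lemma~\ref{lem:id} and \eqref{eq:fclt}
with $h=\gamma^{-2}$ give
\begin{equation}\label{eq:macro}
Y_{n_1+\lfloor t/\gamma^2\rfloor}\Rightarrow\Delta-\nu t+sB_t.
\end{equation}
By \eqref{eq:max} and \eqref{eq:late}, $f(\theta_{n-1})$ tends to zero in probability,
uniformly on this time scale. Hence $\gamma S_{n_1+\lfloor t/\gamma^2\rfloor}$ has the
same limit. The limit process starts at $\Delta>0$ and reaches zero at a finite time $T$,
which has the stated density by the classical first-passage formula. It takes negative
values immediately after $T$, so the first-passage functional is almost surely continuous
at it. Since $\gamma^2n_1\to0$ and $\gamma^2b\to0$, we obtain $\gamma^2\tau\Rightarrow T$.

\paragraph{Step 5: the approach to zero.}
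Put $z_n=Y_n/\sqrt\gamma$. For $k\ge0$ define
\[
n(k)=n_1+km,\qquad \zeta_k=z_{n(k)},\qquad
M_k=R_{n(k)}+\max_{j\le m}|z_{n(k)+j}-\zeta_k|.
\]
Suppose that the state at $n(k)$ is moderate, and condition on the past at that time.
Over the next $m$ steps, $z$ changes by a martingale minus a nondecreasing process. By
Burkholder's inequality and the bounds in Step 2, the maximal absolute value of the
martingale is bounded in $L^q$. By Step 2, its final value $w_k$ has variance at least
$s^2/2$ for small $\gamma$. The nondecreasing part is at most
$C\gamma^{3/2}\sum_{j<m}\|g_{n(k)+j}\|^2$, whose $L^{q/2}$ norm is at most $C\sqrt\gamma$.
Markov's inequality gives
\begin{equation}\label{eq:tail}
\Pb_{n(k)}(M_k>x)\le Cx^{-q}+C(\sqrt\gamma/x)^{q/2}\le Cx^{-q},
\qquad 0<x\le\gamma^{-1/2}.
\end{equation}

Fix $a\in(2/q,1)$ and a large constant $K$. Let $J$ be the first $k$ such that
$\zeta_k<K$, or $\zeta_k>\gamma^{-1/(2a)}$, or the state at $n(k)$ is not moderate. Put
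$\rho=n(J)$.

It is likely that $J$ is finite, that $\zeta_J<K$, and that the state at $\rho$ is
moderate. To see this, fix a large $t$. By \eqref{eq:macro},
$\zeta_{\lfloor t/\gamma\rfloor}<0$ with limiting probability as close to one as we wish.
For $k\le t/\gamma$, \eqref{eq:macro} also gives
$\max\zeta_k=O_P(\gamma^{-1/2})=o_P(\gamma^{-1/(2a)})$. By \eqref{eq:late}, all the
corresponding states are moderate except with probability $O(\gamma^{\beta q-1})=o(1)$.
Since the limit in \eqref{eq:macro} starts at $\Delta>0$, it is also likely that
$\rho>\max(b,n_1)$.

Next we bound the time spent at low levels. Let $u(z)=-\max(z,K/2)^{2-aq}$. This function
is nondecreasing, with values in $[-(K/2)^{2-aq},0]$. For $z\ge K$ and all real $w$,
\[
u(z+w)\le u(z)+u'(z)w-cz^{-aq}w^2+Cz^{2-aq}|w/z|^q.
\]
For $|w|\le z/2$ this is Taylor's formula. For $|w|>z/2$ the left side is negative, and
the right side is nonnegative when $C$ is large. Since $\zeta_{k+1}\le\zeta_k+w_k$, on
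$\{k<J\}$ we obtain
\[
\E_{n(k)}u(\zeta_{k+1})\le u(\zeta_k)-\big(cs^2/2-CK^{2-q}\big)\zeta_k^{-aq}.
\]
For large $K$, summing gives $\E\sum_{k<J}\zeta_k^{-aq}\le CK^{2-aq}$. For $k<J$ we have
$\zeta_k^a\le\gamma^{-1/2}$, so \eqref{eq:tail} yields
\begin{equation}\label{eq:blocks}
\Pb\big(M_k>\zeta_k^a\text{ for some }k<J\big)\le CK^{2-aq}.
\end{equation}

Work outside the event in \eqref{eq:blocks}, and on the likely events above. For $k<J$ we
have $\zeta_{k+1}\ge(1-K^{a-1})\zeta_k$. For large $K$, \eqref{eq:path} then gives
\[
\frac{\|X_{n(k+1)}\|}{\zeta_{k+1}^a}\le e^{-\mu/2}\frac{\|X_{n(k)}\|}{\zeta_k^a}+C.
\]
By \eqref{eq:late} and \eqref{eq:macro}, the ratio at $k=0$ is likely to be at most one.
Then $\|X_{n(k)}\|\le C\zeta_k^a$ for all $k\le J$. By \eqref{eq:path}, a bound of this
form holds throughout each block $k<J$. So, for $n(k)<n\le n(k+1)$ and large $K$,
\[
\sqrt\gamma S_n=z_n-\frac{f(\theta_{n-1})}{\sqrt\gamma}
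\ge\zeta_k-\zeta_k^a-C\sqrt\gamma\,\zeta_k^{2a}\ge\zeta_k-C\zeta_k^a>0.
\]
Thus the diagnostic has not stopped by time $\rho$. We have shown that, for large $K$,
the event
\[
\mathcal A=\{b<\rho<\tau,\ \text{the state at $\rho$ is moderate},\
K/2\le z_\rho\le K,\ \|X_\rho\|\le K\}
\]
satisfies $\limsup_{\gamma\to0}\Pb(\mathcal A^c)\le CK^{2-aq}$. This event is determined
by the past at the stopping time $\rho$.

\paragraph{Step 6: the stopped iterate.}
Restart the Markov chain $(\theta_n,g_n,z_n)$ at $\rho$. Consider any sequence of states
allowed by $\mathcal A$ along which $(X_\rho,z_\rho)\to(x,\zeta)$, and apply
\eqref{eq:fclt} with $h=1/\gamma$. The maps $v\mapsto\nabla f(\sqrt\gamma v)/\sqrt\gamma$
are $L$-Lipschitz and converge locally uniformly to $v\mapsto Hv$. Gronwall's inequality
and Lemma~\ref{lem:id} therefore give
\[
\big(z_{\rho+\lfloor t/\gamma\rfloor},X_{\rho+\lfloor t/\gamma\rfloor}\big)
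\Rightarrow(\zeta+sB_t,U_t),\qquad
dU_t=-HU_t\,dt-\Sigma^{1/2}dW_t,\quad U_0=x.
\]
On this time scale both $\sum D_k/\sqrt\gamma$ and $f(\theta_{n-1})/\sqrt\gamma$ are
$o_P(1)$. So $\sqrt\gamma S$ has the same limit as $z$. As in Step 4,
\[
\big(\gamma(\tau-\rho),X_\tau\big)\Rightarrow(T_\zeta,U_{T_\zeta}),
\]
where $T_\zeta<\infty$ is the time at which $\zeta+sB$ reaches zero. This time is
independent of $U$.

Let $\bar U$ solve the same equation as $U$, from an independent initial value with the
stationary law $\mathcal N_p(0,V)$. Then $\bar U_{T_\zeta}$ has the law of $G$, and
\[
\|U_{T_\zeta}-\bar U_{T_\zeta}\|\le e^{-\mu T_{K/2}}\big(K+\|\bar U_0\|\big).
\]
The right side tends to zero in probability as $K\to\infty$, because $T_{K/2}$ has the law
of $K^2T_{1/2}$.

Let $\varphi_1,\varphi_2$ be bounded Lipschitz functions. The allowed pairs $(x,\zeta)$
form a compact set, so the preceding limits hold uniformly on $\mathcal A$. That is, on
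$\mathcal A$ we have $\gamma^2(\tau-\rho)\to0$ in probability, and
\[
|\E_\rho\varphi_2(X_\tau)-\E\varphi_2(G)|\le\varepsilon_K+o(1),
\]
where the numbers $\varepsilon_K$ tend to zero as $K\to\infty$. Replacing
$\varphi_1(\gamma^2\tau)$ by $\varphi_1(\gamma^2\rho)$ on $\mathcal A$, and conditioning
at $\rho$, gives
\[
\limsup_{\gamma\to0}
\Big|\E\big[\varphi_1(\gamma^2\tau)\big(\varphi_2(X_\tau)-\E\varphi_2(G)\big)
\mathbf 1\{\tau<\infty\}\big]\Big|\le C\big(\varepsilon_K+K^{2-aq}\big).
\]
Let $K\to\infty$. Together with $\gamma^2\tau\Rightarrow T$, this proves joint
convergence to the independent pair $(T,G)$. \qed

\end{document}
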